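# A Union-Bound Analysis of Greedy Budget Allocation for Viral Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract** An advertiser divides a budget among the $n$ users of a social network. Each user independently becomes an initial adopter with a probability that is nondecreasing and concave in the amount received. Zhang *et al.* cut the budget into $m$ equal pieces and assign them greedily, using exact values of the expected spread. They state a ratio of $1-1/e$ against the discrete optimum, and of $1-1/e-o(1)$ against the continuous optimum when $m=O(n)$. We analyze this algorithm with one union bound and the usual greedy recurrence, without establishing submodularity. In the Independent Cascade, Linear Threshold and Coverage models, we obtain the discrete ratio $1-1/e$ and the continuous ratio $1-1/e-\min\{n,L\}/(em)$. Here $L$ bounds the normalized second derivatives of the utilities and may be infinite. Thus $O(n/\varepsilon)$ pieces always give error at most $\varepsilon$, and $n$ pieces give error $O(1/n)$ when $L$ is bounded. We also show that, in the Independent Cascade model, no choice of $m=O(n)$ makes the error vanish uniformly over all utilities.

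**Keywords** social network, influence maximization, budget allocation, greedy algorithm, union bound

## 1 Introduction

Advertisers in social networks offer incentives to a few users and rely on them to pass a message on. An offer may be declined, and a larger offer is more likely to be accepted. The advertiser must therefore choose both the recipients and the amounts.

Zhang *et al.* [1] studied this problem for concave acceptance probabilities, which they call utilities. Their DiscreteGreedy algorithm hands out $m$ equal pieces of budget, each to the user for whom it raises the expected spread most. Their main result compares the output with the best allocation of whole pieces [1, Theorem 2] and with the best allocation of arbitrary amounts [1, Theorem 3]. The analysis goes through second derivatives of the diffusion function, submodularity on a ground set of $mn$ elements, and smooth submodularity.

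A more direct argument is available. If a user is active under one allocation and inactive under another, then some additional initial adopter must have reached that user. Counting such users gives the only inequality about the network that we need.

### 1.1 Our Results

We assume throughout that utilities are nondecreasing and concave and, as in [1], that the algorithm compares exact marginal gains.

- We give one short proof of the discrete ratio $1-1/e$ and the continuous ratio $1-1/e-\min\{n,L\}/(em)$. The parameter $L$, defined in (1), depends only on the utilities and the budget. The entire argument is Lemma 1 and the proof of Theorem 1.

- The $o(1)$ term in [1, Theorem 3] is described there only as a small error, and its dependence on the instance is not specified. Our bound proves the theorem in two senses. For *all* concave utilities, $m=\lceil n/\varepsilon\rceil$ gives error at most $\varepsilon$. For a fixed budget and utilities from a fixed finite list of $C^2$ functions, $m=n$ gives error $O(1/n)$ on every network. The proof in [1] also assumes second derivatives.

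- A third reading asks for $m=O(n)$ and an error that tends to zero uniformly over all utilities. **This reading is false.** Theorem 2 refutes it, even for smooth utilities, and shows that our error bound has the correct order when $m$ is a constant multiple of $n$.

### 1.2 Related Work

The closest earlier work is by Kempe *et al.* [2], who introduced the live-edge description of cascades. Their treatment of general marketing strategies already gives this hill-climbing algorithm the ratio $1-e^{-m/(m+n)}$, in our notation. The $n/m$ error bound and the idea of rounding the optimum up to whole pieces are therefore theirs. They prove that the spread of a seed set is submodular, deduce diminishing returns for budget vectors, and then analyze the algorithm.

The shortest earlier route that we know uses Chen *et al.* [3, Lemmas 1–3]. It writes the spread in terms of products over reverse reachable sets, proves a closure lemma for products of decreasing supermodular functions, and deduces diminishing returns. One then adds the pieces of the optimum one at a time in a telescoping sum, which leads to the recurrence of Nemhauser *et al.* [4]. We keep this recurrence and the rounding. The product formula, the closure lemma, the diminishing-returns property of the spread and the telescoping sum are all replaced by one count at the current allocation.

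The tools behind this count are familiar. Coupling by uniform thresholds is standard, and Lemma 1 is a counting form of the first-order inequality used for the continuous greedy algorithm [5]. Bounding a step error by a Taylor remainder is also standard; see Bian *et al.* [6]. Our counterexample adds inexpensive isolated users to a continuous version of the usual tight example for greedy coverage [7].

In other directions, Demaine *et al.* [8] bounded the discretization loss in a different model of partial incentives, and Chen *et al.* [9] developed gradient methods for continuous influence maximization.

### 1.3 Organization

Section 2 describes the model and proves the union bound. Section 3 analyzes the algorithm, discusses the choice of $m$, and treats other diffusion models. Section 4 concludes.

## 2 System Model

The network is a directed or undirected graph on the users $\mathcal N=\{1,\dots,n\}$, and the budget is $B>0$. An allocation is a vector $\boldsymbol b\in[0,\infty)^n$. We write $\boldsymbol 1_i$ for the $i$-th unit vector and $t^+=\max\{t,0\}$.

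### 2.1 Utility Model

User $i$ has a nondecreasing concave utility $F_i:[0,\infty)\to[0,1]$ and becomes an initial adopter with probability $F_i(b_i)$, independently of the other users. To realize all allocations on one probability space, draw independent uniform numbers $\theta_i\in(0,1]$. We call $i$ an *adopter under* $\boldsymbol b$ if $\theta_i\le F_i(b_i)$.

If all utilities are twice differentiable on $[0,B]$, let $L\ge 0$ be the least constant such that

$$B^2|F_i''(t)|\le L\,F_i(B)\qquad\text{for all } i\in\mathcal N,\ t\in[0,B].\tag{1}$$

If they are not, or if no such constant exists, put $L=\infty$. For a fixed budget and utilities from a fixed finite list of $C^2$ functions, $L$ is bounded independently of the network.

### 2.2 Information Diffusion Model

*IC Model.* In the Independent Cascade (IC) model, a newly active user $u$ has one chance to activate each out-neighbor $v$, and succeeds independently with probability $\mu_{uv}$. Toss all these coins in advance, independently of the $\theta_i$, and call the successful edges live. Let $R_i$ be the set of users reachable from $i$ along live edges, including $i$. The final active set is the union of the sets $R_i$ over the adopters $i$. Its expected size is the spread $f(\boldsymbol b)$.

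*Properties.* Fix an allocation $\boldsymbol x$. Let $U_i$ be the set of users in $R_i$ that are not reached by any adopter $k\ne i$ under $\boldsymbol x$, and put $c_i=\mathbb E|U_i|$. The set $U_i$ does not depend on $\theta_i$.

**Lemma 1.** *For every allocation $\boldsymbol y$,*

$$f(\boldsymbol y)-f(\boldsymbol x)\le\sum_{i}c_i\,\bigl(F_i(y_i)-F_i(x_i)\bigr)^+ .$$

*Equality holds if $\boldsymbol y$ is obtained from $\boldsymbol x$ by increasing one coordinate.*

*Proof.* Call $i$ *new* if $F_i(x_i)<\theta_i\le F_i(y_i)$. This event has probability $(F_i(y_i)-F_i(x_i))^+$ and is independent of $U_i$. Every user who is active under $\boldsymbol y$ but not under $\boldsymbol x$ lies in $U_i$ for some new $i$. So there are at most $\sum_{i\text{ new}}|U_i|$ such users, and taking expectations gives the inequality.

If only coordinate $i$ increases, no active user is lost. The set of users gained is exactly $U_i$ when $i$ is new, and is empty otherwise. □

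### 2.3 Problem Formulation

An allocation is feasible if $\sum_i b_i\le B$. Let $OPT$ be the supremum of $f$ over feasible allocations. For a positive integer $m$, let $h=B/m$ be the size of a piece. Let $OPT_d$ be the maximum of $f$ over feasible allocations whose coordinates are multiples of $h$.

## 3 Greedy Budget Allocation for Viral Advertising

We first prove the discrete and continuous guarantees together. We then determine what a linear number of pieces can achieve.

### 3.1 DiscreteGreedy Algorithm

*Algorithm.* In vector notation, the algorithm of [1] is as follows. Ties are broken arbitrarily.

**Algorithm 1.** *DiscreteGreedy*

```
x ← 0;  h ← B/m;
repeat m times
    choose i maximizing f(x + h·1_i);
    x ← x + h·1_i;
return a = x
```

*Analysis.* Lemma 1 reduces each round to a statement about concave functions of one variable.

**Theorem 1.** *In the IC model with nondecreasing concave utilities, for every $m\ge1$, the output $\boldsymbol a$ of Algorithm 1 satisfies*

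$$f(\boldsymbol a)\ge\Bigl(1-\frac1e\Bigr)OPT_d
\qquad\text{and}\qquad
f(\boldsymbol a)\ge\Bigl(1-\frac1e-\frac{\min\{n,L\}}{em}\Bigr)OPT .$$

*Proof.* Consider a round that starts at $\boldsymbol x$ and gains $g$, and put $d_i=F_i(x_i+h)-F_i(x_i)\ge 0$. By the equality case of Lemma 1, giving the piece to $i$ would gain $c_id_i$. Hence $c_id_i\le g$ for all $i$.

For any feasible $\boldsymbol y$, monotonicity and concavity give

$$F_i(y_i)\le F_i\bigl(x_i+\lceil y_i/h\rceil h\bigr)\le F_i(x_i)+\lceil y_i/h\rceil d_i .$$

Lemma 1 therefore yields $f(\boldsymbol y)-f(\boldsymbol x)\le g\sum_i\lceil y_i/h\rceil$. The sum is at most $m$ if $\boldsymbol y$ consists of whole pieces, and at most $m+n$ in general. Thus every round satisfies

$$T-f(\boldsymbol x)\le Kg \tag{2}$$

for $(T,K)=(OPT_d,\,m)$ and for $(T,K)=(OPT,\,m+n)$.

By (2), the gap $T-f$ after a round is at most $1-1/K$ times the gap before it. Since $f(\boldsymbol 0)\ge0$, $T\ge 0$ and $e^s\ge es$ for all $s$, we obtain

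$$T-f(\boldsymbol a)\le\Bigl(1-\frac1K\Bigr)^mT\le e^{-m/K}\,T\le\frac{K}{em}\,T. \tag{3}$$

The two choices of $(T,K)$ give the discrete bound and the continuous bound with error $n/(em)$.

For the error $L/(em)$ we may assume $L\le2m$, since the claimed ratio is otherwise negative. Note that $c_iF_i(B)\le F_i(B)\,\mathbb E|R_i|\le f(B\boldsymbol 1_i)\le OPT$. As $x_i+h\le B$, Taylor's theorem and (1) give

$$c_i\,hF_i'(x_i)\le c_i\Bigl(d_i+\frac{L\,F_i(B)}{2m^2}\Bigr)\le g+\frac{L}{2m^2}\,OPT .$$

Concavity and monotonicity give $(F_i(y_i)-F_i(x_i))^+\le y_iF_i'(x_i)$. Since $\sum_i y_i/h\le m$, Lemma 1 now yields

$$f(\boldsymbol y)-f(\boldsymbol x)\le mg+\frac{L}{2m}\,OPT .$$

So (2), and hence (3), holds with $T=(1-\frac L{2m})OPT$ and $K=m$. The resulting ratio is $(1-\frac1e)(1-\frac L{2m})\ge1-\frac1e-\frac L{em}$. □

### 3.2 How Many Pieces Are Needed

Theorem 1 gives the ratio $1-1/e-\varepsilon$ for all utilities when $m=\lceil n/\varepsilon\rceil$. This includes utilities such as $\min\{1,\sqrt{t/\tau}\}$, which appear in the experiments of [1] and are not differentiable at zero. Letting $m\to\infty$ recovers [1, Lemma 2].

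For $m=\Theta(n)$, the ratio is $1-1/e-o(1)$ whenever $L=o(n)$, and in particular for a fixed budget and a fixed finite list of $C^2$ utilities. Some restriction on the utilities is necessary for this last statement, as we now show.

**Theorem 2.** *Fix $c\ge1$ and integers $m=m(n)$ with $1\le m\le cn$. There are directed IC instances on $n$ users, with nondecreasing concave utilities that depend on $n$ and are infinitely differentiable on $[0,B]$, such that, as $n\to\infty$,*

$$f(\boldsymbol a)\le\Bigl(1-\frac1e-\frac{1-1/e}{ec+1}+o(1)\Bigr)OPT .$$

*Proof.* Let $n$ be large and take $B=m$, so that $h=1$. Put $\varphi(t)=1-e^{-n^2t}$, and note that $\varphi(1/n)=1-o(1)$.

If $m\le n/3$, take $n$ isolated users with utility $\varphi$. The algorithm pays at most $m$ users, so $f(\boldsymbol a)\le n/3$. Paying $1/n$ to everyone gives spread $(1-o(1))n$. This suffices, because the constant in the statement is at least $(e-1)/(e+1)>1/3$.

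Suppose now that $m>n/3$. Put $k=\lceil\sqrt n\,\rceil$, $q=1-1/m$ and $p=k/(em)\le1$. Two users $u$ and $v$ each have edges of probability 1 to the same $k$ followers, and there are no other edges. The followers have utility zero, the $n-k-2$ isolated users have utility $p\varphi$, and

$$F_u(t)=1-q^{\,t},\qquad F_v(t)=\min\Bigl\{1,\ \frac{kt}{(k+e)m}\Bigr\}.$$

Assume that the first $j<m$ pieces have all gone to $u$. We have $q^j\ge q^{m-1}>1/e$, and the gains from the next piece are as follows.

| Recipient | Gain |
|---|---|
| $u$ | $(k+1)q^j/m$ |
| $v$ | $\dfrac{k(1+kq^j)}{(k+e)m}<kq^j/m$ |
| An isolated user | at most $p<kq^j/m$ |
| A follower | $0$ |

By induction every piece goes to $u$. Hence

$$f(\boldsymbol a)=(k+1)(1-q^m)=(1-1/e+o(1))\,k .$$

On the other hand, it is feasible to pay $m-1$ to $v$ and $1/n$ to each isolated user. Therefore

$$OPT\ge kF_v(m-1)+(n-k-2)\,p\,\varphi(1/n)\ge(1-o(1))\,k\Bigl(1+\frac1{ec}\Bigr).$$

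Dividing the two estimates proves the theorem. □

For $m=cn$ with a fixed integer $c\ge 1$, the worst-case error thus lies between $(1-1/e)/(ec+1)-o(1)$ and $1/(ec)$.

*Remark.* The example also locates a gap in the proof of [1, Theorem 3]. That proof bounds every partial derivative of $f$ after a round by the gain of the round per unit of budget. Concavity justifies this only for the user just chosen. In the second construction above, each round gains at most $(k+1)/m$, while the partial derivative for an isolated user remains $kn^2/(em)$.

### 3.3 Extensions

We used only one feature of the IC model. The active set is the union, over the adopters $i$, of random sets $R_i$ whose joint outcome is independent of the $\theta_i$. The other two models of [1] share this feature.

- *Coverage Model.* The active users are the adopters and their neighbors. Take $R_i$ to consist of $i$ and its neighbors.

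- *Linear Threshold (LT) Model.* Each user $v$ has weights $\omega_{v,w}\ge0$ on its in-neighbors, with $\sum_w\omega_{v,w}\le1$. It becomes active once the weight of its active in-neighbors reaches an independent uniform threshold in $[0,1]$. Kempe *et al.* [2] proved the following equivalence. Let each $v$ independently keep at most one incoming edge, choosing the edge from $w$ with probability $\omega_{v,w}$. Then, for every seed set, the set reachable along kept edges has the same distribution as the final active set. Take $R_i$ to be the set reachable from $i$ along kept edges.

**Corollary 1.** *Theorem 1 also holds in the Coverage and LT models.*

## 4 Conclusions

The guarantees of DiscreteGreedy follow from charging each newly active user to a new initial adopter. After this step, only one-variable concavity and the classical recurrence are needed, together with one Taylor estimate for smooth utilities. Against the continuous optimum, the error is at most $\min\{n,L\}/(em)$. With linearly many pieces it can be made any prescribed positive constant, and it vanishes when $L$ is bounded, but it does not vanish uniformly over all concave utilities. We leave open the exact worst-case error for $m=cn$.

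## References

[1] Zhang B L, Qian Z Z, Li W Z, Tang B, Lu S L, Fu X. Budget allocation for maximizing viral advertising in social networks. *Journal of Computer Science and Technology*, 2016, 31(4): 759-775.

[2] Kempe D, Kleinberg J, Tardos É. Maximizing the spread of influence through a social network. In *Proc. the 9th ACM SIGKDD*, 2003, pp.137-146. Journal version: *Theory of Computing*, 2015, 11(4): 105-147.

[3] Chen W, Wu R, Yu Z. Scalable lattice influence maximization. arXiv:1802.04555, 2018.

[4] Nemhauser G L, Wolsey L A, Fisher M L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978, 14(1): 265-294.

[5] Vondrák J. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. the 40th ACM STOC*, 2008, pp.67-74.

[6] Bian A A, Mirzasoleiman B, Buhmann J M, Krause A. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *Proc. the 20th AISTATS*, 2017.

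[7] Hochbaum D S, Pathria A. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 1998, 45(6): 615-627.

[8] Demaine E D, Hajiaghayi M, Mahini H, Malec D L, Raghavan S, Sawant A, Zadimoghadam M. How to influence people with partial incentives. In *Proc. the 23rd WWW*, 2014, pp.937-948.

[9] Chen W, Zhang W, Zhao H. Gradient method for continuous influence maximization with budget-saving considerations. arXiv:1911.09100, 2019.
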